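# On Randomization Laws That Make Single-Input, One-Parameter Domain Randomized LQR Synthesis Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization trains a feedback policy by minimizing its average cost over a distribution of systems. For the linear-quadratic regulator, policy gradient methods are known to reach the global optimum when these systems are nearly identical. We show that, for single-input systems with one real randomized parameter, this requirement can be traded for a choice of the *shape* of the distribution. If the actuator gain follows a Marchenko–Pastur law, an explicit change of variables makes the problem convex over all linear time-invariant policies, under state or output feedback. This holds for every stabilizable gain range when the cost penalizes the delivered input, and for gain ratios up to 9/4 when it penalizes the commanded input. The semicircle law does the same for a rank-one parameter of a state-feedback problem, provided the perturbation is at most one sixth of an open-loop distance to uncontrollability. Under standard nondegeneracy, stochastic gradient descent with one new system per step then converges with high probability to the best policy of a given memory in the new variables. The cost of that policy tends to the global optimum as the memory grows. The shape is essential. For every fixed set of two or more gains, and every positive continuous density whose power-law exponent at the upper edge is not 1/2 (including the uniform density), there is an output-feedback plant on which descent can be trapped.

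## I. Introduction

Domain randomization (DR) is a standard way to move a controller from simulation to hardware [1]. The designer picks a distribution over the uncertain physical parameters and minimizes the expected cost by stochastic gradient descent (SGD). Much care goes into the range of each parameter. The shape of the distribution receives less attention, and is usually uniform.

The domain randomized linear-quadratic regulator (DR-LQR) of Fujinami et al. [2], [3] is the basic model for analyzing this procedure. Nguyen-Le and Matni [4] study SGD for DR-LQR with systems resampled at every step, and observe that it outperforms training on a fixed set. Their guarantee requires an uncertainty set of diameter at most $1/(50000J^6)$, where $J$ is the optimal LQR cost, and a minibatch that grows with the accuracy. They ask whether the heterogeneity condition can be loosened and whether SGD can be made to converge exactly.

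We answer both questions for single-input plants with one real parameter, by allowing the policy to have memory and by choosing the distribution. For the right law, the DR cost is a convex function of the *mean* closed-loop response, and it can remain so up to the limit of stabilizability. We also show that no fixed set of two or more gains has this property for all plants.

### A. Related Work: LQR Policy Gradient Methods

Fazel et al. [5] proved that policy gradient solves LQR despite nonconvexity. Gravell et al. [6] extended this to parameters that are redrawn at every time step. In DR the parameters stay fixed along a trajectory, and these arguments no longer apply.

The global guarantees for static gains [3], [4] and for finite impulse response (FIR) policies [7] assume small heterogeneity. Both [3] and [7] ask whether that assumption is fundamental. The policy iteration method of [8] reaches stationary points, and reaches the optimum if gradient dominance is assumed. These works allow many inputs and parameters. We treat a narrower class of systems at much larger heterogeneity.

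### B. Related Work: Real Parametric Uncertainty

Tannenbaum [9] and Khargonekar and Tannenbaum [10] solved robust *stabilization* under a real uncertain gain by mapping a slit plane conformally onto a disc. Rantzer and Megretski [11] gave a convex parameterization of the robustly stabilizing controllers for rank-one real uncertainty. Our description of the feasible set is the conformal one of [9], [10]. What is new, to our knowledge, is that the average *quadratic cost* can be made convex on that set.

Two other ideas are close to ours. Boyd and Barratt observed that averaging a scalar closed-loop gain over complex feedback, uniform on a disc, gives the convex entropy function; see [12]. In optimization, Marchenko–Pastur spectra and orthogonal polynomials appear in average-case acceleration [13], and momentum methods have been linked to Tannenbaum's problem [14]. Using a mean resolvent as a coordinate is also a familiar device in free probability.

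### C. Main Contributions

All results concern plants with one input and one real randomized parameter.

- **Exact Convexity:** For a Marchenko–Pastur actuator gain, DR-LQR over linear time-invariant policies is convex (Theorem 1). The gain range is unrestricted for a penalty on the delivered input, and has ratio at most 9/4 for a penalty on the commanded input. For a semicircular rank-one parameter under state feedback, convexity holds under an open-loop size condition (Theorem 2).
- **Globally Convergent SGD:** In these settings, under standard nondegeneracy, SGD in the new variables converges with high probability from any feasible policy. The rate is $O(1/N)$ at each fixed memory, with any minibatch size (Theorem 3).
- **Necessity of the Shape:** Every fixed set of at least two gains, and every positive continuous gain density with upper-edge exponent other than 1/2, traps descent on some output-feedback plant (Theorem 4).

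## II. Problem Description

Consider the system
$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+B_ww_t,\qquad y_t=C_yx_t+D_ww_t,$$
with scalar input $u_t$, i.i.d. noise $w_t\sim\mathcal N(0,I)$, and a real random parameter $\theta$ with compact support $\Theta$.

Let $\zeta$ be the unit delay. Let $\mathcal A$ be the set of functions of $\zeta$ that have real Taylor coefficients and are analytic near the closed unit disc. These are the causal filters with exponentially decaying impulse response. We call such a function *zero-free* if it has no zeros in the closed disc. The symbol $\int$ denotes the average over the unit circle, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual norms there. An unmarked norm is the Euclidean or Frobenius norm.

A *policy* is a pair $K=(U,V)\in\mathcal A^{1\times n_y}\times\mathcal A$ acting by $Vu=Uy$. Pairs that differ by a zero-free factor are identified. The policy *stabilizes* $\theta$ if
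$$\det\begin{bmatrix}I-\zeta A(\theta)&-\zeta B(\theta)\\-UC_y&V\end{bmatrix}\ \text{ is zero-free.}\tag{1}$$
This includes static gains, FIR policies and all finite-dimensional controllers, with the usual notion of internal stability.

Let $J(K,\theta)$ be the stationary expected stage cost, and let $\mathcal K_\Theta$ be the set of policies that stabilize every $\theta\in\Theta$. The problem is
$$J^\star=\inf_{K\in\mathcal K_\Theta}J_{DR}(K),\qquad J_{DR}(K)=\mathbb E[J(K,\theta)].\tag{DR-LQR}$$

We call $K^0\in\mathcal K_\Theta$ *trapped* if, for some $\varepsilon>0$, every continuous path from $K^0$ in $\{K\in\mathcal K_\Theta:J_{DR}(K)\le J_{DR}(K^0)\}$ has cost at least $J^\star+\varepsilon$ throughout. Continuity refers to $(U,V)$ in $\|\cdot\|_\infty$. Gradient flow from a trapped policy cannot approach the optimum in any continuous parameterization.

We study two models. In both, $(A,B)$ is stabilizable and $(A,C_y)$ is detectable.

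**Model G (actuator gain).** Here $A(\theta)=A$ and $B(\theta)=\theta B$ with $\theta>0$. The stage cost is
$$\|e_t\|^2+ru_t^2,\qquad e_t=C_ex_t+D_e\,\theta u_t+D_{ew}w_t,\qquad r\ge0 .$$
Thus $D_e$ penalizes the delivered input $\theta u_t$, and $r$ penalizes the commanded input $u_t$. The *Marchenko–Pastur law* with parameter $\sigma\in(0,1)$ has density
$$p(\theta)=\frac{\sqrt{(\theta_+-\theta)(\theta-\theta_-)}}{2\pi\sigma^2\theta}\quad\text{on }[\theta_-,\theta_+],\qquad\theta_\pm=(1\pm\sigma)^2.\tag{2}$$
Its mean is $1$ and its variance is $\sigma^2$. After rescaling $B$, every nondegenerate compact interval of positive gains has this form.

**Model R (rank-one parameter).** Here $y=x$, $B_w=I$, and
$$[A(\theta),B(\theta)]=[A,B]+\theta\,bc^\top,\qquad\|b\|=1.$$
The stage cost is the quadratic form of a matrix $\mathcal Q\succ0$ in $(x_t,u_t)$. Any positive definite noise covariance reduces to this case by a change of coordinates. The parameter follows the *semicircle law*, with density $\sqrt{4-\theta^2}/2\pi$ on $[-2,2]$.

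Physical parameters often enter in rank-one form. For example, with joint friction neglected and an Euler discretization, the reciprocal pole length of the cart-pole in [4] multiplies a single row of $[A,B]$.

**Youla parameterization.** Let $G_{yu},G_{yw},G_{eu},G_{ew}$ be the open-loop transfer functions of the nominal plant $(A,B)$. Let $G_{yu}=n/d$ be a stable coprime factorization, with $d$ scalar. We use three standard facts [15], [16]. They follow from the doubly coprime identity, so they hold over $\mathcal A$.

- **(Y1)** A policy stabilizes the nominal plant if and only if $Vd-Un$ is zero-free.
- **(Y2)** There are stable rational $U_0,V_0,\tilde D,\tilde n$ such that the solutions of $Vd-Un=1$ are exactly $U_Q=U_0+Q\tilde D$, $V_Q=V_0+Q\tilde n$, with $Q\in\mathcal A^{1\times n_y}$. Moreover, $Q$ is a linear function of $(U_Q,V_Q)$ with stable rational coefficients.
- **(Y3)** Under $(U_Q,V_Q)$, the map from $w$ to $e$ is $T_1+T_2QT_3$, where $T_1$, $T_2=G_{eu}d$ and $T_3=\tilde DG_{yw}$ are stable and rational. For state feedback one may take $\tilde D=I-\zeta A$.

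In Model G we set
$$\nu=\min_{|\zeta|=1}\|T_2\|^2\lambda_{\min}(T_3T_3^*).$$
The condition $\nu>0$ is the usual nondegeneracy assumption of $H_2$ control. It holds, for example, under state feedback when $B\ne0$, $D_e=0$, and $C_e$ and $B_w$ are invertible.

In §III we construct a nonlinear modification $Q\mapsto K_Q$ of this parameterization that makes (DR-LQR) convex. In §IV we analyze Algorithm 1, which is the resampling scheme of [4] run in the new variables. Section V treats fixed sets and other laws.

> **Algorithm 1: DR Stochastic Gradient Descent on the Mean Response**
>
> **Input:** law of $\theta$, feasible $Q^{(0)}$, memory $H$, minibatch size $M\ge1$, step sizes $\eta_k$, number of steps $N$.
>
> 1. Set $q_0=0$, viewed as a real polynomial row of degree less than $H$.
> 2. For $k=0,\dots,N-1$, draw new independent samples $\theta_1,\dots,\theta_M$ and set
> $$g_k=\frac1M\sum_{i=1}^M\nabla_qJ(K_{Q^{(0)}+q},\theta_i)\Big|_{q=q_k},\qquad q_{k+1}=q_k-\eta_kg_k .$$
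>
> **Output:** $K_{Q^{(0)}+q_N}$.

## III. Convexity Analysis of DR-LQR

In both models, the closed-loop characteristic function can be brought to the form
$$\chi=\chi_\xi=1-\delta\xi+\xi^2,\qquad\delta\in[-2,2],\quad|\xi|<1 .$$
Its reciprocal generates the orthonormal polynomials of the semicircle law. The average cost at each frequency can therefore be computed exactly, and its main term is a square divided by a concave function.

### A. Semicircle Averages

**Lemma 1 (Conformal Coordinate, after [9]).** Let $\phi\in\mathcal A$. Then $1-\delta\phi$ is zero-free for all $\delta\in[-2,2]$ if and only if $\phi=\xi/(1+\xi^2)$ for some $\xi\in\mathcal A$ with $\|\xi\|_\infty<1$. This $\xi$ is unique, and
$$1-\delta\phi=\frac{\chi}{1+\xi^2},\qquad|\chi|\ge(1-|\xi|)^2 .$$

*Proof.* The first condition says that $\phi$ avoids the rays $(-\infty,-\frac12]$ and $[\frac12,\infty)$. The map $\xi/(1+\xi^2)$ sends the open disc conformally onto their complement. For $\delta=2\cos\vartheta$ we have $\chi=(1-e^{i\vartheta}\xi)(1-e^{-i\vartheta}\xi)$, which gives the bound. ∎

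Write $\mathbb E_{sc}$ for expectation over a semicircular $\delta$.

**Lemma 2 (Moments).** For $|\xi|<1$, $0<\sigma<1$ and complex vectors $E_1,E_2$,
$$\mathbb E_{sc}\frac1\chi=1,\qquad\mathbb E_{sc}\frac\delta\chi=\xi,\qquad\mathbb E_{sc}\frac1{|\chi|^2}=\frac1{1-|\xi|^2},\qquad\mathbb E_{sc}\frac\delta{|\chi|^2}=\frac{2\operatorname{Re}\xi}{1-|\xi|^2},$$
$$\mathbb E_{sc}\frac{\|E_1+\delta E_2\|^2}{|\chi|^2}=\|E_2\|^2+\frac{\|E_1+2(\operatorname{Re}\xi)E_2\|^2}{1-|\xi|^2},$$
$$\mathbb E_{sc}\frac1{\chi_{-\sigma}|\chi|^2}=\frac1{|1+\sigma\xi|^2(1-|\xi|^2)} .$$

*Proof.* Let $P_k(\delta)$ be the Chebyshev polynomials of the second kind on $[-2,2]$. They are orthonormal under $\mathbb E_{sc}$, and
$$\delta P_k=P_{k+1}+P_{k-1},\qquad\frac1\chi=\sum_{k\ge0}\xi^kP_k,\qquad\frac\delta\chi=\xi+(1+\xi^2)\sum_{k\ge1}\xi^{k-1}P_k .$$
Parseval's identity gives the first four formulas. It also gives
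$$\mathbb E_{sc}\frac{\delta^2}{|\chi|^2}=|\xi|^2+\frac{|1+\xi^2|^2}{1-|\xi|^2}=1+\frac{(2\operatorname{Re}\xi)^2}{1-|\xi|^2},$$
from which the fifth follows.

For the last formula, note that $\mathbb E_{sc}[(\chi_a\chi_c)^{-1}]=1/(1-ac)$ and $a\chi_b-b\chi_a=(a-b)(1-ab)$. Partial fractions give
$$\mathbb E_{sc}\frac1{\chi_a\chi_b\chi_c}=\frac1{(1-ab)(1-ac)(1-bc)}$$
for $a\ne b$, and continuity covers $a=b$. Take $(a,b,c)=(\xi,\bar\xi,-\sigma)$. ∎

Dots will denote derivatives along a real line in the variables $(Y,\xi)$, where $Y$ is a complex row vector and $|\xi|<1$. The next lemma is proved in the appendix.

**Lemma 3 (Pointwise Convexity).** The function $f=\|Y\|^2/\kappa(\xi)$ is jointly convex in each of the following cases.

1. $\kappa=\kappa_1:=\dfrac{1-|\xi|^2}{1+\sigma^2+2\sigma\operatorname{Re}\xi}$ with $0<\sigma<1$. In this case $\ddot f\ge\frac25(1-\sigma)^2\|\dot Y\|^2$.
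2. $\kappa=\kappa_2:=|1+\sigma\xi|^2(1-|\xi|^2)$ with $0<\sigma\le\frac15$.
3. $\kappa=(1-|\xi|^2)/\omega(\xi)$, where $\omega$ is smooth, positive and convex, and $|\nabla\omega|\le\omega/2$.

### B. DR-LQR Cost is Convex under Gain Randomization

For Model G, define
$$\xi_Q=\sigma U_Qn,\qquad\mathcal F=\{Q:\|\xi_Q\|_\infty<1\},\qquad K_Q=\big(U_Q,\ (1+\sigma\xi_Q)V_Q\big).\tag{3}$$
The set $\mathcal F$ is convex because $\xi_Q$ is affine in $Q$. The policy $K_Q$ is the usual Youla controller in series with the scalar filter $1/(1+\sigma\xi_Q)$.

**Theorem 1 (Convexity for a Random Gain).** Consider Model G with the law (2), and suppose that $r=0$ or $\sigma\le1/5$. Then $Q\mapsto K_Q$ is a bijection from $\mathcal F$ onto $\mathcal K_\Theta$, and $Q\mapsto J_{DR}(K_Q)$ is convex on $\mathcal F$. If $\nu>0$, it is strongly convex in $\|\cdot\|_2$ with modulus
$$\mu=\tfrac25(1-\sigma)^2\nu .$$

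*Proof.* Write $\theta=1+\sigma^2+\sigma\delta=\chi_{-\sigma}$. The law (2) is then characterized by $\mathbb E[h]=\mathbb E_{sc}[h/\theta]$. Applying $(U,V)$ at gain $\theta$ amounts to applying $(\theta U,V)$ to the nominal plant. By (Y1), it is stabilizing exactly when $Vd-\theta Un$ is zero-free.

*Parameterization.* Let $Q\in\mathcal F$ and $\xi=\xi_Q$. Since $V_Qd=1+\xi/\sigma$,
$$(1+\sigma\xi)V_Qd-\theta U_Qn=(1+\sigma\xi)\Big(1+\frac\xi\sigma\Big)-\frac{\theta\xi}\sigma=\chi.\tag{4}$$
Hence $K_Q\in\mathcal K_\Theta$ by Lemma 1.

Conversely, let $(U,V)\in\mathcal K_\Theta$, and put
$$\phi=\frac{\sigma Un}{Vd-(1+\sigma^2)Un}.$$
This function does not depend on the scaling of the pair, and $1-\delta\phi$ is zero-free for all $\delta\in[-2,2]$. Let $\xi$ be given by Lemma 1. There is exactly one scaling of the pair for which $Vd-(1+\sigma^2)Un=1+\xi^2$. With this scaling,
$$\sigma Un=\xi,\qquad Vd=(1+\sigma\xi)(1+\xi/\sigma).$$
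Therefore $(U,V/(1+\sigma\xi))$ solves the equation in (Y2), and $(U,V)=K_Q$ for some $Q\in\mathcal F$. By (4) at $\delta=0$, every such representation has this same scaling. So $Q$ is unique.

*The cost.* Put $Y=dU_QG_{yw}$, which is affine in $Q$. By (4), the closed loop at gain $\theta$ satisfies
$$u=\frac Y\chi\,w,\qquad e=\Big(G_{ew}+G_{eu}\frac{\theta Y}\chi\Big)w .$$
Lemma 2 gives
$$\mathbb E\frac\theta\chi=1,\qquad\mathbb E\frac{\theta^2}{|\chi|^2}=\frac1{\kappa_1(\xi)},\qquad\mathbb E\frac1{|\chi|^2}=\frac1{\kappa_2(\xi)}.\tag{5}$$
In particular, $Y$ is the mean response of the delivered input. By the theorems of Parseval and Tonelli,
$$J_{DR}(K_Q)=\int\Big[\|G_{ew}\|^2+2\operatorname{Re}\operatorname{tr}(G_{ew}^*G_{eu}Y)+\|G_{eu}\|^2\frac{\|Y\|^2}{\kappa_1(\xi)}+r\frac{\|Y\|^2}{\kappa_2(\xi)}\Big].\tag{6}$$
The bracket is defined except at the finitely many open-loop poles on the circle.

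At each other point, Lemma 3 shows that the bracket is convex in $Q(\zeta)$. Since $\dot Y=d\,\dot QT_3$, its second derivative is at least
$$\tfrac25(1-\sigma)^2\|T_2\|^2\|\dot QT_3\|^2\ge\mu\|\dot Q\|^2 .$$
Integrating the resulting pointwise convexity inequality proves the theorem. ∎

The set $\mathcal F$ is nonempty exactly when $\inf_Q\|U_Qn\|_\infty<1/\sigma$, which is Tannenbaum's gain margin limit. A feasible starting point can therefore be found by standard $H_\infty$ synthesis. For $r=0$, the theorem applies whenever (DR-LQR) is feasible. For $r>0$, the condition $\sigma\le1/5$ means $\theta_+/\theta_-\le9/4$, and it does not depend on the plant.

### C. DR-LQR Cost is Convex under Rank-One Randomization

For Model R, let $P=[\zeta^{-1}I-A,\ -B]$ and define
$$h=\max_{\theta\in\Theta}\|\theta\,bc^\top\mathcal Q^{-1/2}\|_{\rm op}=2\|\mathcal Q^{-1/2}c\|,\qquad\gamma_0=\min_{|\zeta|=1}\sigma_{\min}(P\mathcal Q^{-1/2}).$$
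Thus $h$ is the radius of the randomization. The open-loop quantity $\gamma_0$ is the distance to a complex system with an uncontrollable mode on the unit circle.

Put $\Gamma=\begin{bmatrix}n\\d\end{bmatrix}$ and $\psi=\zeta c^\top\Gamma$. We assume $\psi\not\equiv0$. Otherwise the input does not affect the signal $c^\top(x,u)$, and the cost is already a convex quadratic in the Youla parameter.

For $K\in\mathcal K_\Theta$, let $\Phi_\theta$ be the map from $w$ to $(x,u)$, and let $X=c^\top\Phi_0$. The determinant (1) equals its value at $\theta=0$ times $1-\theta Xb$. So Lemma 1 applies with $\delta=\theta$ and $\phi=Xb$, and yields a function $\xi$. Define $Z=(1+\xi^2)X$. Solving the loop gives
$$Zb=\xi,\qquad c^\top\Phi_\theta=Z/\chi,\qquad\Phi_\theta=\Phi_0(I+\theta bZ/\chi).\tag{7}$$
By Lemma 2, $Z$ is the mean response of $c^\top(x,u)$.

Fix a reference policy in $\mathcal K_\Theta$, and mark its quantities with a bar. Define
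$$Z_Q=\bar Z+\psi Q,\qquad\xi_Q=Z_Qb,\qquad\mathcal F=\{Q\in\mathcal A^{1\times n_x}:\|\xi_Q\|_\infty<1\}.$$

**Theorem 2 (Convexity for a Rank-One Parameter).** Consider Model R with $\mathcal K_\Theta\neq\emptyset$, $\psi\not\equiv0$ and $h\le\gamma_0/6$. For each $Q\in\mathcal F$, exactly one $K_Q\in\mathcal K_\Theta$ has mean response $Z_Q$, and every policy in $\mathcal K_\Theta$ arises in this way. The map $Q\mapsto J_{DR}(K_Q)$ is strongly convex in $\|\cdot\|_2$ with modulus
$$\mu=\tfrac1{36}\min_{|\zeta|=1}\|\mathcal Q^{1/2}\Gamma\|^2>0 .$$

*Proof. Parameterization.* By (Y3), the policies that stabilize $\theta=0$ correspond bijectively to $\Phi_0=\bar\Phi_0+\zeta\Gamma Q'$ with $Q'\in\mathcal A^{1\times n_x}$. Then $X=\bar X+\psi Q'$, so $X$ determines the policy. Given $Q\in\mathcal F$, let $\xi=\xi_Q$ and take
$$Q'=\frac{Q-(\xi+\bar\xi)(Qb)\bar X}{1+\xi^2},\tag{8}$$
where $\bar\xi$ is the reference value of $\xi$. Since $\psi Qb=\xi-\bar\xi$, this gives $X=Z_Q/(1+\xi^2)$ and $Xb=\xi/(1+\xi^2)$. By Lemma 1, the policy is feasible and has mean response $Z_Q$. It is unique because $Z$ determines $X$.

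Conversely, every feasible policy satisfies
$$\psi Q'b=Xb-\bar Xb=\frac{(\xi-\bar\xi)(1-\xi\bar\xi)}{(1+\xi^2)(1+\bar\xi^2)} .$$
Hence $\psi$ divides $\xi-\bar\xi$ in $\mathcal A$. It therefore divides
$$Z-\bar Z=(1+\xi^2)(X-\bar X)+(\xi^2-\bar\xi^2)\bar X,$$
so $Z=Z_Q$ for a unique $Q\in\mathcal F$.

*The cost.* Fix a point of the circle at which $\psi\ne0$. The vector $\Gamma$ spans the kernel of $P$, so we may define
$$[E_0,\ E_1]=\mathcal Q^{1/2}\begin{bmatrix}P\\c^\top\end{bmatrix}^{-1},\qquad E_2=E_0b .$$
With $\hat c=\mathcal Q^{-1/2}c$, we have
$$E_1=\frac{\mathcal Q^{1/2}\Gamma}{c^\top\Gamma},\qquad E_0=(I-E_1\hat c^\top)(P\mathcal Q^{-1/2})^+ .$$
The matrix $E_1\hat c^\top$ is a nontrivial projection, so it has the same operator norm as its complement. Therefore
$$\|E_2\|\le\|E_0\|_{\rm op}\le\frac{\|E_1\|\,\|\hat c\|}{\gamma_0}\le\frac{\|E_1\|}{12}.\tag{9}$$

The dynamics and (7) give $P\Phi_\theta=I+\theta bZ/\chi$. Hence $\mathcal Q^{1/2}\Phi_\theta=E_0+(E_1+\theta E_2)Z/\chi$. Divide all three $E_j$ by $\|E_1\|$ for the moment. By Lemma 2, the expected squared norm is
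$$\|E_0\|^2+2\operatorname{Re}(ZE_0^*E_1)+\mathcal R(Z)+\frac{\omega(\xi)\|Z\|^2}{1-|\xi|^2},$$
where
$$\mathcal R(Z)=2\operatorname{Re}\big((Zb)\,ZE_0^*E_2\big)+\Big(\|E_2\|^2+\frac1{36}\Big)\|Z\|^2,$$
$$\omega(\xi)=\|E_1+2(\operatorname{Re}\xi)E_2\|^2-\frac{1-|\xi|^2}{36}.$$

By (9), $\mathcal R$ is a real quadratic form with $\mathcal R(Z)\ge\|Z\|^2/72$. The function $\omega$ is convex. With $s=\|E_1+2(\operatorname{Re}\xi)E_2\|\ge5/6$,
$$2|\nabla\omega|\le\tfrac23s+\tfrac19\le s^2-\tfrac1{36}\le\omega .$$
So the last term of the cost is convex by Lemma 3.

Undoing the normalization, the second derivative of the pointwise cost is at least
$$\tfrac1{36}\|E_1\|^2\|\dot Z\|^2=\tfrac1{36}\|\mathcal Q^{1/2}\Gamma\|^2\|\dot Q\|^2 .$$
Integration completes the proof. The modulus is positive because $n$ and $d$ are coprime. ∎

The condition $h\le\gamma_0/6$ is weaker than the heterogeneity bound of [4]. To see this, let $\mathcal Q\succeq I$ and let $J$ be the optimal nominal cost. For the optimal gain, the Lyapunov equation bounds the successive impulse response coefficients of $\mathcal Q^{1/2}\Phi_0$ by $\sqrt J(1-1/J)^{k/2}$, $k\ge0$. Since $P\Phi_0=I$, it follows that $\gamma_0\ge1/(2J^{3/2})$.

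The difference can be very large. Take $x_{t+1}=ax_t+u_t+w_t$ with $\mathcal Q=I$, and let $a$ range over an interval centered at $13$. Here $\xi=(h/2)\zeta+\cdots$ has free higher coefficients, so the interval is stabilizable exactly when its length $2h$ is less than $4$. Since $\gamma_0>12$, Theorem 2 covers all of these intervals. The bound of [4] requires a length below $10^{-18}$.

**Corollary 1 (No Traps).** Under the assumptions of Theorem 1 or Theorem 2, every local minimum of $J_{DR}$ on $\mathcal K_\Theta$ is global, and no policy is trapped.

*Proof.* By (3) and (8), segments in $\mathcal F$ give continuous paths of policies. Along the segment from a policy to any better one, convexity keeps the cost strictly below its initial value. ∎

## IV. Convergence Analysis of SGD for DR-LQR

Convexity gives gradient dominance. It remains to keep the random iterates feasible, which we do by showing that the cost is a barrier for $\mathcal F$.

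### A. SGD Analysis Setup

Assume the hypotheses of Theorem 1 with $\nu>0$, or those of Theorem 2. Fix $Q^{(0)}\in\mathcal F$ and $H\ge1$. For polynomial rows $q$ of degree less than $H$, set
$$F(q)=J_{DR}(K_{Q^{(0)}+q})\quad\text{on}\quad\mathcal F_H=\{q:Q^{(0)}+q\in\mathcal F\},\qquad F_H^\star=\inf_{\mathcal F_H}F .$$
The Euclidean norm of the coefficients of $q$ is $\|q\|_2$. Thus $F$ is $\mu$-strongly convex on the open convex set $\mathcal F_H$, and
$$\|\nabla F(q)\|^2\ge2\mu\,(F(q)-F_H^\star).\tag{10}$$
Below, the constants $C$ depend only on the plant, the law and $Q^{(0)}$.

### B. DR-LQR Cost is Coercive and Locally Smooth

**Lemma 4 (Stability Margin on Sublevel Sets).** Let $v=F(0)+1$ and $S=\{q\in\mathcal F_H:F(q)\le v\}$. Then $S$ is compact, and on $S$,
$$1-\|\xi\|_\infty^2\ge\frac1{CH^3v^3}.$$
There are constants $\bar G$, $L$ and $1/R$, polynomial in $H$ and $v$, with the following property. Every point within distance $R$ of $S$ lies in $\mathcal F_H$, and at such points
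$$\|\nabla_qJ\|\le\bar G,\qquad\|\nabla_q^2J\|_{\rm op}\le L\qquad\text{for all }\theta\in\Theta.$$

*Proof.* We first show that
$$\int\frac1{1-|\xi|^2}\le C(1+F(q)).\tag{11}$$
In Model R, this follows from $\xi/\chi=c^\top\Phi_\theta b$ and Lemma 2.

In Model G, let $Q_\theta$ be the Youla parameter of the pair $(\theta U_Q,(1+\sigma\xi)V_Q)/\chi$, which exists by (4). Since $\nu>0$, we have pointwise on the circle
$$\Big|\frac{\theta\xi}{\sigma\chi}\Big|=|U_{Q_\theta}n|\le C(1+\|Q_\theta\|)\le C(1+\|T_1+T_2Q_\theta T_3\|).$$
By (5), $\mathbb E|\theta/\chi|^2\ge(1-\sigma)^2/(1-|\xi|^2)$. Squaring and averaging gives (11).

Now let $q\in S$. Strong convexity gives $0\le F(q/2)\le v-\mu\|q\|_2^2/8$, so $\|q\|_2^2\le8v/\mu$. For $j\le2$, the $j$th angular derivative of $q$ is at most $H^{j+1/2}\|q\|_2$. Hence the second angular derivative of $1-|\xi|^2$ is bounded by $D=CH^3v\ge1$.

Let $\gamma>0$ be the minimum of $1-|\xi|^2$ on the circle. Within angle $\sqrt{\gamma/D}$ of a minimizer, this function is at most $3\gamma/2$. The left side of (11) is therefore at least $1/(5\sqrt{\gamma D})$, which proves the margin bound. The margin and the bound on $\|q\|_2$ show that $S$ is compact.

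Moving $q$ by $R$ changes $\xi$ by at most $C\sqrt HR$, so an inverse polynomial $R$ preserves half of the margin. By (Y2) and (Y3) in Model G, and by (7) and (8) in Model R, each closed-loop map is a polynomial in $Q(\zeta)$ divided by $\chi$ or by $\chi(1+\xi^2)$. These polynomials have bounded degree, and their coefficients are bounded uniformly in $\zeta$ and $\theta$. The denominators have modulus at least $(1-|\xi|)^3$. Differentiating under the integral gives $\bar G$ and $L$. ∎

### C. Convergence of Stochastic Gradient Descent

We now combine the standard recursion for gradient-dominated functions [17] with a stopping time.

**Theorem 3 (Global Convergence of SGD).** In the setting of §IV-A, fix $\beta\in(0,1)$ and any $M\ge1$. Run Algorithm 1 with $\eta_k=1/(\mu(k+k_0))$, where
$$k_0\ge\max\Big\{2,\ \frac{\bar G}{\mu R},\ \frac{2L\bar G^2}{\mu^2},\ \frac{64\bar G^4}{\mu^2}\log\frac1\beta\Big\}.$$
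Then there is an event $\mathcal E$ of probability at least $1-\beta$ such that:

- On $\mathcal E$, every iterate stabilizes every system in $\Theta$, and $F(q_k)\to F_H^\star$ almost surely.
- For every $N$,
$$\mathbb E\big[(F(q_N)-F_H^\star)\mathbf 1_{\mathcal E}\big]\le\frac{L\bar G^2}{2\mu^2(N+k_0)}+\frac{k_0^2\,(F(0)-F_H^\star)}{(N+k_0)^2}.$$

Moreover, $F_H^\star\downarrow J^\star$ as $H\to\infty$.

*Proof.* Let $\tau$ be the first $k$ with $q_k\notin S$, and let $\mathcal E=\{\tau=\infty\}$. For $k<\tau$, the step has length at most $R$, and $g_k$ is an unbiased estimate of $\nabla F(q_k)$. By Lemma 4,
$$F(q_{k+1})\le F(q_k)-\eta_k\|\nabla F(q_k)\|^2+D_k+\tfrac12L\bar G^2\eta_k^2,\tag{12}$$
where $D_k=-\eta_k\langle\nabla F(q_k),g_k-\nabla F(q_k)\rangle$. Set $D_k=0$ for $k\ge\tau$. These are martingale differences with $|D_k|\le2\eta_k\bar G^2$.

Since $\sum_k\eta_k^2\le2/(\mu^2k_0)$, the last terms of (12) sum to at most $1/2$. Leaving $S$ therefore requires a partial sum of the $D_k$ to exceed $1/2$. By the maximal form of Azuma's inequality,
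$$\Pr(\tau<\infty)\le\exp\Big(-\frac{\mu^2k_0}{64\bar G^4}\Big)\le\beta .$$

Put $\Delta_k=(F(q_k)-F_H^\star)\mathbf 1_{\tau>k}$, $t_k=k+k_0$ and $\Lambda=L\bar G^2/(2\mu^2)$. From (10) and (12),
$$\mathbb E[\Delta_{k+1}\mid q_0,\dots,q_k]\le(1-2/t_k)\Delta_k+\Lambda/t_k^2 .$$
Induction gives $\mathbb E\Delta_k\le\Lambda/t_k+k_0^2\Delta_0/t_k^2$, which implies the stated rate. The process $\Delta_k+\sum_{j\ge k}\Lambda/t_j^2$ is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely.

Finally, let $Q\in\mathcal F$. The Taylor polynomials of $Q-Q^{(0)}$ converge uniformly on the closed disc. They are eventually feasible, and their costs converge to $J_{DR}(K_Q)$. Since every policy in $\mathcal K_\Theta$ is some $K_Q$, we obtain $F_H^\star\downarrow J^\star$. ∎

## V. Fixed Sets and Other Distributions

We now show that Corollary 1 depends on the law. Throughout this section, $\theta$ is a gain whose support $\Theta\subset(0,\infty)$ has smallest and largest points $\theta_-<\theta_+$. Training on a fixed set is the case in which $\theta$ follows the empirical law of that set.

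### A. A Plant That Isolates One Frequency

Fix $\zeta_*\in\{1,i\}$ and a row $a=(a_1,a_2)\in\mathbb C^{1\times2}$. We require $a$ to be real if $\zeta_*=1$, and $a_2=0$ if $\zeta_*=i$. For $\rho\in(0,1)$, consider the stable plant
$$y^1=\zeta\theta u+w^1,\qquad y^2=w^2,\qquad e=W_\rho\,(\zeta\theta u-a_\rho w),\tag{13}$$
where $a_\rho=\operatorname{Re}a+\zeta\operatorname{Im}a/\rho$ and
$$W_\rho=\frac{\sqrt{1-\rho^2}}{1-\rho\zeta}\ \ \text{if }\zeta_*=1,\qquad W_\rho=\frac{\sqrt{1-\rho^4}}{1+\rho^2\zeta^2}\ \ \text{if }\zeta_*=i .$$
This is Model G with $r=0$, $T_2=\zeta W_\rho$ and $T_3=I$, so $\nu>0$.

Let $\hat{\mathbb R}$ and $\hat{\mathbb C}$ be the real line and the complex plane with a point at infinity. For $s\in\hat{\mathbb C}\setminus\Theta$, put $t=\theta/(s-\theta)$ and define
$$m(s)=\mathbb Et,\qquad\kappa(s)=\frac{|\mathbb Et|^2}{\mathbb E|t|^2},\qquad g(s)=\mathbb E|t-a_1|^2+a_2^2\,(1-\kappa(s)),$$
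with the values at infinity given by continuity. Let $\mathcal X=\hat{\mathbb R}\setminus\Theta$ if $\zeta_*=1$, and $\mathcal X=\hat{\mathbb C}\setminus\Theta$ if $\zeta_*=i$.

**Lemma 5 (Lifting a Trap).** Let $\Omega$ be open in $\mathcal X$, with boundary $\partial\Omega$ in $\mathcal X$. Suppose that $s^0\in\Omega$ and $s^1\in\mathcal X$ lie outside $[\theta_-,\theta_+]$, and that
$$g(s^0)<\inf_{\partial\Omega}g,\qquad g(s^1)<\inf_\Omega g .$$
Then, for $\rho$ close to $1$, the plant (13) has a trapped policy that stabilizes all of $[\theta_-,\theta_+]$.

*Proof.* A policy stabilizes $\theta$ exactly when $V-\theta\zeta U_1$ is zero-free. For $K\in\mathcal K_\Theta$, put
$$s_K=\frac V{\zeta U_1},\qquad f_K(\zeta)=\mathbb E\Big\|\frac{\theta\zeta U}{V-\theta\zeta U_1}-a\Big\|^2 .$$
Minimizing over the value of $U_2$ shows that $f_K\ge g(s_K)$.

The closed-loop map is $W_\rho\big(\theta\zeta U/(V-\theta\zeta U_1)-a_\rho\big)$. The weight $|W_\rho|^2$ is the average of the Poisson kernels at $\rho\zeta_*$ and its conjugate, and $a_\rho(\rho\zeta_*)=a$. Squared norms of analytic functions are subharmonic, and all coefficients are real. Therefore
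$$J_{DR}(K)\ge g\big(s_K(\rho\zeta_*)\big),\qquad\lim_{\rho\to1}J_{DR}(K)=f_K(\zeta_*)\ \text{ for each fixed }K.\tag{14}$$

Next we realize any $s\in\mathcal X$ outside $[\theta_-,\theta_+]$. Let $\theta_c$ be the midpoint of this interval, and let $l$ be a quarter of its length. Write $s=\theta_c+l(\xi_*+1/\xi_*)$ with $|\xi_*|<1$, and set
$$\xi=\xi_*\zeta\ \ \text{if }\zeta_*=1,\qquad\xi=\tfrac12(\zeta-\zeta^3)\operatorname{Im}\xi_*-\zeta^2\operatorname{Re}\xi_*\ \ \text{if }\zeta_*=i .$$
Then $\xi(\zeta_*)=\xi_*$ and $\|\xi\|_\infty\le|\xi_*|$. By Lemma 1, the policy
$$U=(\xi/\zeta,\ k_2),\qquad V=l(1+\xi^2)+\theta_c\xi$$
stabilizes the whole interval. It has $s_K(\zeta_*)=s$, and a suitable real constant $k_2$ gives $f_K(\zeta_*)=g(s)$.

Let $K^0$ and $K^1$ realize $s^0$ and $s^1$. By (14), for $\rho$ close to $1$,
$$s_{K^0}(\rho\zeta_*)\in\Omega,\qquad J_{DR}(K^0)<\inf_{\partial\Omega}g,\qquad J_{DR}(K^1)<\inf_\Omega g .$$
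Along a continuous path in $\mathcal K_\Theta$, the point $s_K(\rho\zeta_*)$ moves continuously in $\mathcal X$. If the path starts at $K^0$ and its cost never exceeds $J_{DR}(K^0)$, then (14) prevents this point from reaching $\partial\Omega$. The cost therefore stays at or above $\inf_\Omega g>J_{DR}(K^1)\ge J^\star$. ∎

### B. Square-Root Edges Are Necessary

**Theorem 4 (Traps for Fixed Sets and Other Edge Exponents).** Suppose that one of the following holds.

- The law of $\theta$ has an atom at $\theta_+$. This includes every fixed set with at least two distinct gains.
- The law has a density $p$ that is positive and continuous on $(\theta_-,\theta_+)$, and $p(\theta)\sim C(\theta_+-\theta)^\alpha$ as $\theta\uparrow\theta_+$, where $C>0$, $\alpha>-1$ and $\alpha\ne1/2$.

Then some plant of the form (13) has a trapped policy that stabilizes all of $[\theta_-,\theta_+]$.

*Proof.* Traverse the arc $\hat{\mathbb R}\setminus[\theta_-,\theta_+]$ from $\theta_-$ through $\infty$ to $\theta_+$. Along it, $m$ increases strictly to the limit $m_+=\mathbb E[\theta/(\theta_+-\theta)]\in(0,\infty]$. On this arc we may therefore regard $\kappa\in(0,1]$ as a continuous function of $m$.

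For a density with $\alpha>0$, the limit $m_+$ is finite. With $x=\theta_+-\theta$,
$$m_+-m(\theta_++z)=z\int_{\theta_-}^{\theta_+}\frac{\theta\,p(\theta)}{x(x+z)}\,d\theta .$$
Let $z=\epsilon e^{i\varphi}$, with $|\varphi|<\pi$ fixed and $\epsilon\to0$. Up to a positive constant, the right side is asymptotic to
$$\epsilon^\alpha e^{i\alpha\varphi}\ \ (\alpha<1),\qquad\epsilon\log(1/\epsilon)\,e^{i\varphi}\ \ (\alpha=1),\qquad\epsilon e^{i\varphi}\ \ (\alpha>1).\tag{15}$$
The first case follows by rescaling $x$ by $\epsilon$ and using $\int_0^\infty x^{\alpha-1}(x+z)^{-1}dx=\pi z^{\alpha-1}/\sin\pi\alpha$. In the second case the integral diverges logarithmically, and in the third it converges at $z=0$.

*Case 1: an atom, or $\alpha<1/2$.* We first show that $\kappa$ is not a concave function of $m$.

If there is an atom or $\alpha\le0$, then $m_+=\infty$. A positive concave function on an interval unbounded to the right is nondecreasing. But $\kappa=1$ at $s=0$ and $\kappa<1$ elsewhere, so $\kappa$ is not concave.

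If $0<\alpha<1/2$, then at $s=\theta_++\epsilon$ we have $\mathbb Et^2\asymp\epsilon^{\alpha-1}$. By (15), $\kappa\asymp\epsilon^{1-\alpha}=o(m_+-m)$. Near $m_+$, a positive concave function is at least a positive multiple of $m_+-m$. So again $\kappa$ is not concave.

There are thus points $m_1<m_2<m_3$ and an open interval of slopes $\lambda$ for which $h_\lambda(m)=\lambda m+\kappa(m)$ satisfies
$$h_\lambda(m_2)<\min\{h_\lambda(m_1),h_\lambda(m_3)\}.$$
Let $S_-(\lambda)$ and $S_+(\lambda)$ be the suprema of $h_\lambda-h_\lambda(m_2)$ to the left and to the right of $m_2$. Both are positive, and at least one is finite because $\kappa$ is bounded. The function $S_+$ is nondecreasing. The function $S_-$ is strictly decreasing where finite, since its near-maximizers stay away from $m_2$. We can therefore fix $\lambda$ with $S_-\ne S_+$.

Let $\Omega$ be the open side of $m_2$ with the smaller supremum. Its boundary in $\hat{\mathbb R}\setminus\Theta$ is the single point with $m=m_2$, because $\theta_\pm\in\Theta$. Choose $s^0\in\Omega$ at which $h_\lambda>h_\lambda(m_2)$. Choose $s^1$ on the other side at which $h_\lambda>\sup_\Omega h_\lambda$. With $\zeta_*=1$ and $a=(\tau\lambda/2,\sqrt\tau)$,
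$$g=\|a\|^2+\mathbb Et^2-\tau h_\lambda .$$
The term $\mathbb Et^2$ is nonnegative everywhere and finite at $s^0$ and $s^1$. Lemma 5 therefore applies for large $\tau$.

*Case 2: $\alpha>1/2$.* Take $\varphi$ close to $\pi$ in (15). This gives a point $s^0$ in the upper half-plane $\Omega$ with $\operatorname{Re}m(s^0)>m_+$. Let $\zeta_*=i$ and $a=(\tau+i,\,0)$ with $\tau>0$, so that
$$g=|a_1|^2+\mathbb E|t|^2-2\tau\operatorname{Re}m-2\operatorname{Im}m .$$

By Fatou's lemma, $g=\mathbb E|t-a_1|^2$ is lower semicontinuous on all of $\hat{\mathbb C}$. It is infinite on $(\theta_-,\theta_+)$. At the remaining real points where it is finite, $m$ is real and at most $m_+$. Hence $g\ge|a_1|^2-2\tau m_+$ on $\hat{\mathbb R}$, and $g(s^0)$ is strictly below this bound for large $\tau$.

It follows that $g$ attains its minimum over the closed upper half-sphere at a nonreal point $s$. There $\operatorname{Im}m(s)<0$. Its complex conjugate $s^1$ satisfies
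$$g(s^1)=g(s)-4|\operatorname{Im}m(s)|<\inf_\Omega g .$$
Lemma 5 applies. ∎

Theorem 4 covers the uniform, log-uniform and truncated Gaussian laws, and every Beta law whose upper-edge exponent is not 1/2. On each of the resulting plants, the Marchenko–Pastur law over the same range satisfies Theorem 1. With that law, Algorithm 1 converges as in Theorem 3 from the very policy that was trapped. This also gives a structural reason to resample: a continuous law can be free of traps for all of these plants, while no fixed set of two or more gains can.

## VI. Conclusions and Future Work

For single-input plants with one real parameter, the shape of the randomization decides whether DR-LQR can trap a descent method. Marchenko–Pastur and semicircle laws give convex problems under the conditions of Theorems 1 and 2, and SGD with a single new sample per step solves them. Uniform gain laws and fixed sets of gains do not have this property on all plants.

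Several limitations remain. Changing the law changes the objective, so our results apply when the designer is free to choose it. The convergence guarantee is for the parameterization $K_Q$, and we make no claim about descent restricted to static or FIR gains. We give no rate for $F_H^\star\to J^\star$, and we do not claim that the constants 9/4 and 1/6 are sharp. The plants in Theorem 4 depend on the law and use output feedback, and that theorem does not say that every law with square-root edges is free of traps. The main open question is whether suitable real laws exist for several inputs or several parameters.

## References

[1] J. Tobin, R. Fong, A. Ray, J. Schneider, W. Zaremba, and P. Abbeel, "Domain randomization for transferring deep neural networks from simulation to the real world," *IROS*, 2017.

[2] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Domain randomization is sample efficient for linear quadratic control," arXiv:2502.12310, 2025.

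[3] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[4] A. Nguyen-Le and N. Matni, "On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis," arXiv:2603.14197, 2026.

[5] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[6] B. Gravell, P. Mohajerin Esfahani, and T. Summers, "Learning optimal controllers for linear systems with multiplicative noise via policy gradient," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[7] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

[8] A. Pasdar and F. Adib Yaghmaie, "Policy iteration for domain randomized linear quadratic systems," arXiv:2609.04794, 2026.

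[9] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[10] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[11] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[12] S. Boyd, "Entropy and random feedback," in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[13] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," *ICML*, 2020.

[14] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[15] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

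[16] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[17] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

## Appendix

### Proof of Lemma 3

Along any line, direct differentiation of $f=\|Y\|^2/\kappa$ gives
$$\ddot f=\frac2\kappa\Big\|\dot Y-\frac{\dot\kappa}\kappa Y\Big\|^2-\frac{\ddot\kappa}{\kappa^2}\|Y\|^2.\tag{16}$$
So $f$ is convex whenever $\kappa$ is positive and concave.

*Part 1.* Let $\ell=1+\sigma^2+2\sigma\operatorname{Re}\xi$ and $\eta=\sigma+\xi$. Then
$$1-\kappa_1=\frac{|\eta|^2}\ell,\qquad|\eta|^2\le\ell\le(1+\sigma)^2 .$$
Put $a=\dot\xi-\eta\dot\ell/\ell$. Since $\ell$ is affine, applying (16) to $|\eta|^2/\ell$ gives $-\ddot\kappa_1=2|a|^2/\ell$. We also have
$$2\sigma\operatorname{Re}a=(1-\sigma^2)\frac{\dot\ell}\ell,\qquad-\dot\kappa_1=\frac{2\operatorname{Re}(\eta^*a)}\ell+\frac{|\eta|^2}\ell\cdot\frac{\dot\ell}\ell .$$
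It follows that
$$|\dot\kappa_1|\le\frac{2|a|}{\sqrt\ell}+\frac{2\sigma|a|}{1-\sigma^2}\le\frac{2|a|}{(1-\sigma)\sqrt\ell},\qquad\text{so}\qquad-\ddot\kappa_1\ge\frac{(1-\sigma)^2}2\dot\kappa_1^2 .$$
Set $Y'=\dot\kappa_1Y/\kappa_1$. Using $\kappa_1\le1$ in (16), and then the Cauchy–Schwarz inequality,
$$\ddot f\ge2\|\dot Y-Y'\|^2+\frac{(1-\sigma)^2}2\|Y'\|^2\ge\frac{\|\dot Y\|^2}{\frac12+\frac2{(1-\sigma)^2}}\ge\frac25(1-\sigma)^2\|\dot Y\|^2 .$$

*Part 2.* Take $|\dot\xi|=1$, and put $s=|1+\sigma\xi|$ and $t=\sigma|\xi|$. The product rule gives
$$\ddot\kappa_2\le2\sigma^2-2t^2+8st-2s^2 .$$
The right side decreases in $s$ for $s\ge2t$, and $s\ge1-t\ge2t$. Since $t\le\sigma\le1/5$,
$$\ddot\kappa_2\le2\sigma^2-2+12t(1-t)\le-2(1-\sigma)(1-5\sigma)\le0 .$$

*Part 3.* Take $|\dot\xi|=1$, and put $v=1-|\xi|^2$. Then $\ddot v=-2$ and $|\dot v|\le2|\xi|$. Since $\ddot\omega\ge0$ and $|\dot\omega|\le\omega/2$,
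$$\omega\ddot\kappa=-2-2\dot v\frac{\dot\omega}\omega-v\frac{\ddot\omega}\omega+2v\frac{\dot\omega^2}{\omega^2}\le-2+2|\xi|+\frac{1-|\xi|^2}2\le0 .\qquad∎$$
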